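\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\hat}{\widehat}

\title{Controlling Planner Overfitting with Backward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is accurate on average can still mislead a planner that seeks out its errors. We show that whether a planner can cheaply protect itself depends on the direction in which the model predicts. Given a forward simulator with exponentially small error, every planner whose query budget is independent of the number of states can lose a constant fraction of the optimal value, even when the data cover an optimal policy. Suppose instead that rewards and the data-collecting policy are known, and that a model of time-reversed episodes has average Hellinger error $\delta$. Then a branching simulation, whose number of model calls does not depend on the number of states, defines an objective that is safe to maximize over any policy class. The maximizer is within $14\sqrt{C}\,\delta/(1-\gamma)^2$ of every policy in the class whose coverage coefficient is at most a chosen level $C$. No uncertainty estimates are needed. For epsilon-greedy data, the objective acts as a locally decreased discount factor, and maximizing it reduces to accurately solving polynomially many classification problems.
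\end{abstract}

\section{Introduction}

A model-based reinforcement learner fits a simulator to logged experience and hands it to a planner. Supervised learning vouches for the simulator only on average over the data. The planner is free to steer toward the rare situations in which the simulator is wrong, and a stronger planner is better at finding them.

Building on \citet{jiang15}, \citet{arumugam18} studied three remedies for this \emph{planner overfitting}: a smaller discount factor, epsilon-greedy planning, and a smaller policy network. They suggested that regularizing the planner might be what model-based methods need in large domains, and proposed varying the regularization from state to state. Their analysis assumes equally many samples of every state--action pair. In that setting, unregularized planning is now known to be minimax optimal up to a constant \citep{zurek26}. The case that motivated them is different. The state space is too large to enumerate, the model is a function approximator, and all that is known about it is that its test error is small.

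A natural goal in that case is to compete with every policy that the data cover. Existing guarantees of this kind require more than the fitted model. They use error bars that are valid at every state \citep{jin21,yu20}, an adversarial search over all models or value functions that fit the data \citep{uehara22,xie21}, or function classes that represent density ratios \citep{zhan22,huang23}. We ask whether a planner can reach the goal by sampling from a single model whose average error is small.

The answer depends on what the model predicts. We work with finite discounted MDPs, known rewards, and episodes collected by a known stationary policy. Write $H=1/(1-\gamma)$.
\begin{itemize}
\item \emph{Forward models do not suffice} (Theorem~\ref{th:forward}). Even with squared error $e^{-H/8}$ and a covered optimal policy, a planner can be forced to lose $\Omega(H)$ unless its query budget grows with the state space or it sees exponentially many real episodes. Under the quadratic residuosity assumption, the same loss is forced on polynomial-time planners that can read the model's code.
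\item \emph{Backward models do} (Theorem~\ref{th:main}). From a model of reversed episodes with error $\delta$, we construct an objective that can be estimated with a number of model calls independent of the state space. For a chosen coverage level $C$, it overestimates \emph{no} policy by more than $O(H^2\sqrt C\delta)$, and it is equally accurate in both directions on policies with coverage coefficient at most $C$. The size of the policy class plays no role.
\item \emph{The objective can be optimized} (Theorem~\ref{th:search}). If the data-collecting policy gives every action probability at least $1/L$, then $\mathrm{poly}(L,C,1/\delta)$ calls to a sufficiently accurate classification learner yield a policy that competes with all covered policies.
\end{itemize}

The reason for the asymmetry is that a forward simulation visits whichever states the policy chooses. A suitably weighted backward simulation stays on the data distribution for every policy. A policy that concentrates on rare states reveals itself through clumps of simulated histories, and the planner can decline to count a clump at face value.

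Section~\ref{s:def} fixes notation and Section~\ref{s:forward} proves the lower bound. Section~\ref{s:backward} introduces and analyzes the backward objective. Section~\ref{s:discount} relates it to discounting and gives the planner. Section~\ref{s:related} discusses earlier work, and Section~\ref{s:conclusion} lists limitations.

\section{Definitions}
\label{s:def}

Let $M=\langle S,A,R,T,\gamma\rangle$ be a finite MDP with known rewards $R(s,a)\in[0,1]$ and start distribution $w$. Policies are stationary and may be stochastic. The \emph{occupancy} of $\pi$ is $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$. Its state marginal satisfies
\begin{equation}
d^\pi(s')=(1-\gamma)w(s')+\gamma\sum_{s,a}d^\pi(s)\pi(a|s)T(s'|s,a),
\label{e:flow}
\end{equation}
and the value of $\pi$ is $V^\pi=H\sum_{s,a}d^\pi(s,a)R(s,a)$.

Data are collected by a known \emph{behavior policy} $\beta$, in episodes that stop after each action with probability $1-\gamma$. Let $\mu=d^\beta$ and $X=\{(s,a):\beta(a|s)>0\}$. The \emph{coverage coefficient} of $\pi$ is
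\[
C^\pi=\sum_{s,a}\frac{d^\pi(s,a)^2}{\mu(s,a)},\qquad\text{with }0/0=0 .
\]
It may be infinite. It is at least $1$ and at most the usual concentrability coefficient $\max_{s,a}d^\pi(s,a)/\mu(s,a)$.

We measure errors by $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. This is at most the Kullback--Leibler divergence, so small excess log loss implies small error. A \emph{forward model} $\hat T$ has squared error $\sum_{s,a}\mu(s,a)h^2(T(\cdot|s,a),\hat T(\cdot|s,a))$.

The last state--action pair of an episode has distribution $\mu$. Given the last state $s'$, the preceding pair has distribution
\begin{equation}
B(s,a|s')=\frac{\gamma\mu(s,a)T(s'|s,a)}{\mu(s')},\qquad
B(\bot|s')=\frac{(1-\gamma)w(s')}{\mu(s')},
\label{e:B}
\end{equation}
where $\bot$ means that the episode began at $s'$. A \emph{backward model} consists of a distribution $\hat\mu$ on $X$ and, for every $s\in S$, a distribution $\hat B(\cdot|s)$ on $X\cup\{\bot\}$. We only ever sample from it. Put $h_s^2=h^2(B(\cdot|s),\hat B(\cdot|s))$, with $h_s=0$ if $\mu(s)=0$. The model has \emph{error at most $\delta$} if
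\begin{equation}
h^2(\mu,\hat\mu)\le\delta^2\qquad\text{and}\qquad\sum_s\mu(s)h_s^2\le\delta^2 .
\label{e:error}
\end{equation}
It need not be the reversal of any MDP, and it may be arbitrarily wrong on rare states.

\section{Forward Simulation}
\label{s:forward}

In this section a \emph{planner} is any randomized procedure that chooses the actions in one run of the real environment. It may compute before or during the run. A \emph{query} either draws a start state or returns $\hat T(\cdot|s,a)$ for a pair of the planner's choice. The planner's loss is the optimal value minus its expected return.

The \emph{quadratic residuosity assumption} \citep{gm84} is the following. Let $N$ be the product of two random $H$-bit primes congruent to $3$ modulo $4$, and let $\omega$ be a uniformly random residue with Jacobi symbol $1$. Then no randomized polynomial-time algorithm decides whether $\omega$ is a square modulo $N$ with probability above $1/2+o(1)$.

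\begin{theorem}
\label{th:forward}
Let $H\ge2$ be an integer, $A=\{0,1\}$, and $\beta$ uniform. In both parts below, every instance has a forward model with squared error at most $e^{-H/8}$, and one of two known policies is optimal and has $C^\pi\le4$.
\begin{enumerate}
\item[(a)] For every $q$, there is a distribution over instances on which every planner that makes at most $q$ queries and sees at most $e^{H/8}/4$ real episodes of $\beta$ has expected loss at least $H/64$.
\item[(b)] There is a distribution over instances whose forward models are efficient sampling programs of size $\mathrm{poly}(H)$, with the following property. Under the quadratic residuosity assumption, every $\mathrm{poly}(H)$-time planner that is given the program and real episodes of $\beta$ has expected loss at least $(1/32-o(1))H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the same layout. The action $a_0$ at time $0$ earns nothing and selects one of two wings. At times $1,\dots,H$, action $0$ earns $1$ and action $1$ earns $0$. At time $H+1$ the agent enters an absorbing state, which is either good (reward $1$) or bad (reward $0$). We will construct the wings so that:
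\begin{itemize}
\item in the \emph{recording} wing, numbered $b$, the state determines the actions taken so far;
\item in the other wing, the state at each time has the same distribution under action $0$ as under uniform actions.
\end{itemize}
The agent reaches the bad state exactly when it uses wing $b$ and takes action $1$ there fewer than $H/4$ times. The forward model always sends the agent to the good state and is otherwise correct.

By Hoeffding's inequality, $\beta$ reaches the bad state with probability at most $e^{-H/8}/2$. Since $h^2\le2$, the model has the stated error. Let $\pi_j$ select wing $j$ and then always take action $0$. The policy $\pi_{1-b}$ earns $1$ at all times $t\ge1$, so it is optimal. Its occupancy is at most $4\mu$: it at most doubles the probability of each state, and of each action given the state.

A run that enters wing $b$ either takes action $1$ at least $H/4$ times, losing at least $\gamma^HH/4\ge H/16$, or reaches the bad state, losing at least $\gamma^{H+1}H\ge H/8$. Hence
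\begin{equation}
\text{expected loss}\ \ge\ \tfrac{H}{16}\Pr(a_0=b).
\label{e:wing}
\end{equation}

(a) Let $n=\lfloor e^{H/8}/4\rfloor$, $q'=q+n(H+1)+1$ and $m=16q'^2$, and choose $b$ uniformly. The start layer, and each of the $H$ layers of each wing, consists of hidden states $(i,\sigma)\in\{1,\dots,m\}\times\{0,1\}^H$. The start state is uniform, and entering a wing preserves $(i,\sigma)$. At time $t$ with $1\le t<H$, action $a$ replaces bit $\sigma_t$ by $a$ in wing $b$, and by $\sigma_t\oplus a$ in the other wing. The two required properties hold. The planner sees a state's layer and its name, where the names in each layer are assigned by an independent uniform permutation.

Replace the real episodes by episodes of the model. They can be coupled to agree except with probability $ne^{-H/8}/2\le1/8$. Everything the planner sees before choosing $a_0$, including its own start state, is now the result of at most $q'$ queries.

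Reveal the permutations only as needed. Call a state a \emph{root} if it is drawn as a start state, or if the planner queries it by a name not seen before. A new root shares its index $i$ with an earlier root with probability at most $q'2^H/(m2^H-q')\le2q'/m$. So the roots have distinct indices except with probability $2q'^2/m=1/8$.

In either wing, different action sequences from one root lead to different hidden states. Thus, as long as the roots have distinct indices, every new query that does not lead to an absorbing state is answered by a uniformly random unseen name in the appropriate layer. This rule does not involve $b$. Except with probability $1/4$, the planner's view therefore agrees with a view independent of $b$. It follows that $\Pr(a_0=b)\ge1/4$, and \eqref{e:wing} gives the claim.

(b) Take $N$ and $\omega$ as in the assumption, and put $\omega_j=(-1)^j\omega$. Exactly one of $\omega_0,\omega_1$ is a square; let $\omega_b$ be the other. There is one start state. In wing $j$ the state is a list, and action $a$ appends $\omega_j^av^2\bmod N$ for a fresh uniform unit $v$. In wing $1-b$, the new entry is a uniform square for either action. In wing $b$, it is a square exactly when $a=0$. The two required properties hold.

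The forward model can be written down from $(N,\omega)$, and it reproduces polynomially many real episodes except with probability $o(1)$. Since $b=1$ exactly when $\omega$ is a square, the planner's first action gives a polynomial-time guess at residuosity. Hence $\Pr(a_0=b)\ge1/2-o(1)$.
\end{proof}

In part (a), the budget $q$ may be large enough to read everything reachable from the start state. The theorem therefore covers exact lookahead with any discount factor and any amount of action noise. These parameters may vary across states, provided they are set from the episodes and a bounded number of queries. It also covers policy search by a bounded number of rollouts in any fixed policy class. Penalizing states of low data density would not help, because all states in a layer are equally likely under $\mu$.

The wings differ in that action $0$ merges many histories in one of them and none in the other. This cannot be seen by looking ahead from the current state.

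\section{Reversed Simulation}
\label{s:backward}

Section~\ref{s:trial} defines an objective that detects such merging. Section~\ref{s:general} bounds its error for an arbitrary backward model, and Section~\ref{s:learned} applies the bound to planning.

\subsection{Backward Trials}
\label{s:trial}

Fix a policy $\pi$ and a regularization parameter $\lambda\in(0,1)$. A trial starts from a reward and searches for a history by which $\pi$ could have reached it. Each of the following procedures succeeds or fails, and all random choices are independent.

\begin{description}
\item[\textsc{Trial}.] Draw $(s,a)\sim\hat\mu$. With probability $R(s,a)$, return \textsc{Split}$(s,a)$. Otherwise fail.
\item[\textsc{Split}$(s,a)$.] Draw $k$ from the Poisson distribution with mean $\pi(a|s)/\beta(a|s)$. Call \textsc{Back}$(s)$ up to $k$ times, and succeed as soon as one call succeeds. Fail if none does.
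\item[\textsc{Back}$(s)$.] With probability $\lambda^2$, succeed at once. Otherwise draw $y\sim\hat B(\cdot|s)$. If $y=\bot$, succeed with probability $\lambda$ and fail otherwise. If $y\in X$, return \textsc{Split}$(y)$.
\end{description}

Any success ends the whole trial. Every draw from $\hat B$ is preceded by a chance $\lambda^2$ of success, so the number of model draws is dominated by a geometric variable of mean $\lambda^{-2}$. This holds for every model and policy.

Let $p(\pi)$ be the probability that a trial succeeds. Our objective is
\[
J(\pi)=\frac{H}{\lambda}\,p(\pi).
\]
By Hoeffding's inequality, $\lceil\lambda^{-4}\ln(2/\xi)\rceil$ trials estimate it to within $H\lambda$ with probability at least $1-\xi$.

Let $u(s)$ and $f(s,a)$ be the success probabilities of \textsc{Back}$(s)$ and \textsc{Split}$(s,a)$, and put $f(\bot)=\lambda$. Conditioning on the first step of each procedure gives
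\begin{align}
f(s,a)&=1-e^{-z(s,a)},\qquad z(s,a)=\frac{u(s)\pi(a|s)}{\beta(a|s)},\label{e:f}\\
u(s)&=\lambda^2+(1-\lambda^2)\sum_y\hat B(y|s)f(y),\label{e:u}\\
p(\pi)&=\sum_{y\in X}\hat\mu(y)R(y)f(y).\label{e:p}
\end{align}

To see why average accuracy should be enough, suppose that the model is exact. Then
\[
\sum_{a:\beta(a|s)>0}\mu(s,a)\frac{\pi(a|s)}{\beta(a|s)}\le\mu(s),\qquad
\sum_{s'}\mu(s')B(s,a|s')=\gamma\mu(s,a).
\]
By induction, the expected number of calls to \textsc{Back}$(s)$ at depth $j$ is at most $\gamma^j\mu(s)$. No policy can move the search away from the distribution on which the model was tested.

\subsection{General Bounds}
\label{s:general}

We first show that a model error can be paid for by a quadratic correction.

\begin{lemma}
\label{l:change}
Let $P$ and $\hat P$ be distributions, let $F$ take values in $[0,1]$, and write $P[F]$ for expectation. With $h^2=h^2(P,\hat P)$,
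\[
P[F-F^2/2]-2h^2\ \le\ \hat P[F]\ \le\ P[F+F^2/2]+3h^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{\hat P}-\sqrt P$. Pointwise, $(\hat P-P)F=2\tau\sqrt PF+\tau^2F$. The first term has absolute value at most $2\tau^2+PF^2/2$, and the second lies in $[0,\tau^2]$. Sum over all outcomes.
\end{proof}

\begin{theorem}
\label{th:main}
Suppose that the backward model has error at most $\delta$. For every $\lambda\in(0,1)$ and every policy $\pi$,
\[
-H^2\Big(2\lambda C^\pi+\frac{4\delta^2}{\lambda}\Big)\ \le\ J(\pi)-V^\pi\ \le\ H^2\Big(2\lambda+\frac{6\delta^2}{\lambda}\Big).
\]
\end{theorem}

\begin{proof}
Write $d=d^\pi$ and define $\nu(s)=\mu(s)u(s)/\lambda$. We compare $\nu$ with the state marginal of $d$. By \eqref{e:f},
\begin{equation}
\mu(s,a)z(s,a)=\lambda\nu(s)\pi(a|s)\qquad\text{for }(s,a)\in X.
\label{e:nu}
\end{equation}

\emph{Upper bound.} On $X$ we have $f+f^2/2\le-\ln(1-f)=z$. For $\mu(s')>0$, Equation~\eqref{e:u} and Lemma~\ref{l:change} therefore give
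\[
u(s')\le\lambda^2+B(\bot|s')\Big(\lambda+\frac{\lambda^2}2\Big)+\sum_{y\in X}B(y|s')z(y)+3h_{s'}^2 .
\]
Multiply by $\mu(s')/\lambda$ and use \eqref{e:B} and \eqref{e:nu}:
\begin{align*}
\nu(s')\le{}&(1-\gamma)w(s')+\gamma\sum_{s,a}\nu(s)\pi(a|s)T(s'|s,a)\\
&+\lambda\mu(s')+\frac\lambda2w(s')+\frac3\lambda\mu(s')h_{s'}^2 .
\end{align*}
This also holds when $\mu(s')=0$, since then $\nu(s')=0$. Subtract \eqref{e:flow}, take positive parts, and sum over $s'$. The excess $E=\sum_s(\nu(s)-d(s))_+$ satisfies $E\le\gamma E+2\lambda+3\delta^2/\lambda$, so
\[
E\le H(2\lambda+3\delta^2/\lambda).
\]
Next apply Lemma~\ref{l:change} to \eqref{e:p} with $F=Rf$. Since $F+F^2/2\le Rz$,
\[
\frac{p(\pi)}\lambda\le\sum_{s,a}\nu(s)\pi(a|s)R(s,a)+\frac{3\delta^2}\lambda\le\frac{V^\pi}H+E+\frac{3\delta^2}\lambda .
\]
Multiplying by $H\ge1$ proves the upper bound.

\emph{Lower bound.} We may assume $C^\pi<\infty$, so $d$ vanishes wherever $\mu$ does. All sums below run over the support of $\mu$, on which we put $\rho(s,a)=d(s,a)/\mu(s,a)$.

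We have $f-f^2/2=\phi(z)$, where $\phi(t)=(1-e^{-2t})/2$. On $[0,\infty)$, the function $\phi$ is increasing and $1$-Lipschitz, and $\phi(t)\ge t-t^2$. Therefore
\[
\phi(z)\ge\lambda\rho-\lambda^2\rho^2-(\lambda\rho-z)_+ .
\]
Multiplying by $\mu(s,a)/\lambda$ and using \eqref{e:nu} gives
\begin{equation}
\frac{\mu(s,a)\phi(z(s,a))}\lambda\ge d(s,a)-\ell(s,a),
\label{e:ell}
\end{equation}
where $\ell(s,a)=\lambda\mu(s,a)\rho(s,a)^2+(d(s)-\nu(s))_+\pi(a|s)$.

By \eqref{e:u}, $u(s')\ge\sum_y\hat B(y|s')f(y)$. Apply Lemma~\ref{l:change}, multiply by $\mu(s')/\lambda$, and use \eqref{e:B}, \eqref{e:ell} and \eqref{e:flow}. The result is
\[
\nu(s')\ge d(s')-\frac\lambda2w(s')-\gamma\sum_{s,a}\ell(s,a)T(s'|s,a)-\frac2\lambda\mu(s')h_{s'}^2 .
\]
Let $E'=\sum_{s,a}\ell(s,a)$. Then
\[
E'\le\lambda C^\pi+\sum_s(d(s)-\nu(s))_+\le\lambda C^\pi+\frac\lambda2+\gamma E'+\frac{2\delta^2}\lambda .
\]
Since $C^\pi\ge1$, we obtain $E'\le H(2\lambda C^\pi+2\delta^2/\lambda)$.

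Finally, $F=Rf$ satisfies $F-F^2/2\ge R\phi(z)$. Lemma~\ref{l:change} and \eqref{e:ell} give
\[
\frac{p(\pi)}\lambda\ge\frac{V^\pi}H-E'-\frac{2\delta^2}\lambda .
\]
Multiplying by $H$ proves the lower bound.
\end{proof}

The upper bound does not depend on $\pi$, and it holds for all policies at once. It applies even to a policy chosen with full knowledge of the model's errors. Coverage enters only the lower bound: a policy that concentrates on rare pairs may be undervalued.

\subsection{Bound for Planning with a Learned Model}
\label{s:learned}

\begin{corollary}
\label{c:plan}
Suppose that the backward model has error at most $\delta\in(0,1)$. Fix $C\ge1$ and set $\lambda=\delta/\sqrt C$. For every policy $\hat\pi$ and every policy $\pi$ with $C^\pi\le C$,
\[
V^\pi-V^{\hat\pi}\le14H^2\sqrt C\,\delta+J(\pi)-J(\hat\pi).
\]
In particular, if $\hat\pi$ maximizes $J$ over any class containing $\pi$, it loses at most $14H^2\sqrt C\,\delta$ relative to $\pi$.
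\end{corollary}

\begin{proof}
Apply the lower bound of Theorem~\ref{th:main} to $\pi$ and the upper bound to $\hat\pi$. The errors sum to at most $H^2(4\lambda C+10\delta^2/\lambda)$.
\end{proof}

The bound of \citet[Theorem~1]{arumugam18} has one term that falls and one that rises as the policy class grows. Corollary~\ref{c:plan} has no rising term, so enlarging the class can only improve its guarantee.

\begin{corollary}
\label{c:mle}
Let $\mathcal U$ and $\mathcal B$ be finite classes containing $\mu$ and $B$. Fit $\hat\mu$ and $\hat B$ by maximum likelihood to the last pair, and its predecessor, in each of $n$ independent episodes. With probability at least $1-\xi$, condition \eqref{e:error} holds with
\[
\delta^2=\frac2n\ln\frac{|\mathcal U|+|\mathcal B|}{\xi}.
\]
If $\delta<1$, Corollary~\ref{c:plan} then applies simultaneously to all reward functions and all policy classes.
\end{corollary}

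\begin{proof}
This is the standard likelihood argument. If a candidate has squared error $t$, the square root of its likelihood ratio against the truth has expectation $(1-t/2)^n\le e^{-nt/2}$. By Markov's inequality, it matches or beats the truth with at most that probability. Take a union bound over the candidates with $t>\delta^2$.
\end{proof}

A finite class of MDPs containing $M$ induces classes $\mathcal U$ and $\mathcal B$ of at most the same size. Reversal therefore does not increase this measure of statistical complexity.

Now return to the instances of Theorem~\ref{th:forward}. Real and simulated episodes have laws within $e^{-H/8}$ in $\ell_1$. Since $h^2$ is at most the $\ell_1$ distance, the triangle inequality shows that the time reversal of the \emph{incorrect} forward model satisfies \eqref{e:error} with $\delta^2=2e^{-H/8}$. For large $H$ we may thus apply Corollary~\ref{c:plan} with $\delta=H^{-3}$ and $C=4$. Comparing $\pi_0$ and $\pi_1$ using $\mathrm{poly}(H)$ backward draws gives expected loss $O(1/H)$. The same distribution over episodes that defeats the planner when sampled forward suffices when sampled backward.

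\section{Localized Discounting}
\label{s:discount}

It remains to maximize $J$. In this section we assume $\beta(a|s)\ge1/L$ for all pairs, as holds for an epsilon-greedy policy with $L=|A|/\epsilon$. For a function $W$ on pairs, write $W(s,\pi)=\sum_a\pi(a|s)W(s,a)$.

\subsection{A Bellman Equation for Trials}

Fix $\pi$ and let $x(s,a)=u(s)\pi(a|s)$. By \eqref{e:f}, the right sides of \eqref{e:p} and \eqref{e:u} are concave functions of $x$. Their derivatives with respect to $x(y)$, for $y=(s,a)$, are
\[
r(y)=\frac{\hat\mu(y)R(y)e^{-z(y)}}{\beta(a|s)},\qquad
D(s',y)=\frac{(1-\lambda^2)\hat B(y|s')e^{-z(y)}}{\beta(a|s)} .
\]
Let $K(s',s)=\sum_aD(s',(s,a))\pi(a|s)$. Since $ze^{-z}\le1-e^{-z}$, Equation~\eqref{e:u} gives $Ku\le u-\lambda^2\mathbf 1$. Telescoping yields
\begin{equation}
\sum_{j\ge0}K^j\mathbf 1\le\lambda^{-2}u\le\lambda^{-2}\mathbf 1 .
\label{e:inverse}
\end{equation}
Thus $I-K$ has a nonnegative inverse, and the equation
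\begin{equation}
W(y)=r(y)+\sum_{s'}W(s',\pi)D(s',y)
\label{e:W}
\end{equation}
has a unique solution. The solution is nonnegative, and by \eqref{e:inverse},
\begin{equation}
\sum_sW(s,\pi)\le\lambda^{-2}\sum_yr(y)x(y)\le\lambda^{-2}.
\label{e:mass}
\end{equation}

For an exact model, put $Q(s,a)=W(s,a)/\mu(s)$ on the support of $\mu$. Equation~\eqref{e:W} becomes
\[
Q(s,a)=e^{-z(s,a)}\Big(R(s,a)+(1-\lambda^2)\gamma\sum_{s'}T(s'|s,a)Q(s',\pi)\Big).
\]
This is the Bellman equation with an extra discount $e^{-z(s,a)}$ at each pair. By \eqref{e:nu}, $z/\lambda$ is a stand-in for $d^\pi/\mu$. Backward trials thus implement a form of the non-uniform regularization proposed by \citet{arumugam18}. The horizon shortens wherever the policy is more concentrated than the data.

The function $W$ can be sampled without being computed.

\begin{lemma}
\label{l:examples}
Run a trial. If it fails, then for every call \textsc{Split}$(s,a)$ that it made, emit an example with input $s$, label $a$ and weight $1/\beta(a|s)$. If it succeeds, emit nothing. The expected total weight emitted on $(s,a)$ is $W(s,a)$.
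\end{lemma}

\begin{proof}
A trial fails exactly when all of its calls fail. In a call \textsc{Split}$(s,a)$, the expected number of ways to single out one of the $k$ children while all the others fail is
\[
\mathbb E\big[k(1-u(s))^{k-1}\big]=\frac{\pi(a|s)}{\beta(a|s)}e^{-z(s,a)}.
\]
That child calls \textsc{Split}$(y)$ with probability $(1-\lambda^2)\hat B(y|s)$, and \textsc{Split}$(y)$ fails with probability $e^{-z(y)}$. So the expected number of nested chains of calls $y_0,\dots,y_j$, with $y_i=(s_i,a_i)$ and counted only when the trial fails, is
\[
\beta(a_j|s_j)\,r(y_0)\prod_{i=1}^j\pi(a_{i-1}|s_{i-1})D(s_{i-1},y_i).
\]
Divide by $\beta(a_j|s_j)$ and sum over all chains ending at $(s,a)$. This is the series solution of \eqref{e:W}.
\end{proof}

\begin{lemma}
\label{l:diff}
Let $\pi'$ be another policy, with success probabilities $u'$, and suppose that $|\pi'(a|s)-\pi(a|s)|\le\alpha$ for all pairs. Let $G=\sum_su'(s)\big(W(s,\pi')-W(s,\pi)\big)$. Then
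\[
G-4\alpha^2L^4\lambda^{-6}\le p(\pi')-p(\pi)\le G .
\]
\end{lemma}

\begin{proof}
Let $x'$ and $z'$ correspond to $\pi'$, and put $\Delta=x'-x$. Then
\begin{equation}
\Delta(s,a)=u'(s)\big(\pi'(a|s)-\pi(a|s)\big)+\pi(a|s)\big(u'(s)-u(s)\big).
\label{e:Delta}
\end{equation}
The second derivative of $1-e^{-z}$ lies in $[-1,0]$ for $z\ge0$. Taylor's theorem gives
\[
p(\pi')-p(\pi)=r\cdot\Delta-\kappa_0,\qquad u'-u=D\Delta-\kappa,
\]
where $\kappa_0$ and every entry of $\kappa$ lie in $[0,\|z'-z\|_\infty^2/2]$.

By \eqref{e:W}, $W\cdot\Delta=r\cdot\Delta+\sum_sW(s,\pi)(D\Delta)(s)$. By \eqref{e:Delta}, the same quantity equals $G+\sum_sW(s,\pi)(u'(s)-u(s))$. Comparing the two expressions,
\[
p(\pi')-p(\pi)=G-\kappa_0-\sum_sW(s,\pi)\kappa(s).
\]
This proves the upper bound. By \eqref{e:mass}, the subtracted terms total at most $\lambda^{-2}\|z'-z\|_\infty^2$.

The rows of $D$ sum to at most $L$, so $u'-u\le D\Delta\le K(u'-u)+\alpha L\mathbf 1$. By \eqref{e:inverse}, $u'-u\le\alpha L\lambda^{-2}\mathbf 1$. Exchanging the two policies bounds $u-u'$ in the same way. Hence $\|z'-z\|_\infty\le L\|\Delta\|_\infty\le2\alpha L^2\lambda^{-2}$, which proves the lower bound.
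\end{proof}

In particular, a policy that is greedy with respect to its own $W$ maximizes $J$ over all policies, however inaccurate the model may be.

\subsection{Bound for Policy Search}

The planner learns to imitate its failed trials. It starts from any policy and repeats three steps:
\begin{enumerate}
\item Generate examples from trials of the current policy $\pi$, as in Lemma~\ref{l:examples}.
\item Fit a classifier $g:S\to A$ to them.
\item Replace $\pi$ by $(1-\alpha)\pi+\alpha g$.
\end{enumerate}
The \emph{excess risk} of $g$ is the expected weight that it misclassifies per trial, minus the least value of this quantity over all classifiers.

\begin{theorem}
\label{th:search}
Suppose that $\beta\ge1/L$ and that the backward model has error at most $\delta\in(0,1)$. Fix $C\ge1$, and set $\lambda=\delta/\sqrt C$ and $\alpha=\lambda^{10}/(4L^4)$. Run the planner for $\lceil8L^4\lambda^{-12}\ln(1/\lambda)\rceil$ rounds. If every classifier has excess risk at most $\lambda^4$, then the final policy $\hat\pi$ satisfies
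\[
V^{\hat\pi}\ge V^\pi-17H^2\sqrt C\,\delta\qquad\text{for every policy $\pi$ with }C^\pi\le C .
\]
\end{theorem}

\begin{proof}
Let $p^*$ be the supremum of $p$ over all policies. Consider a round with current policy $\pi$ and next policy $\pi'$, and put
\[
\Gamma=\sum_s\big(\max_aW(s,a)-W(s,\pi)\big).
\]
Success probabilities are at most $1$, so the upper bound in Lemma~\ref{l:diff} gives $p^*-p(\pi)\le\Gamma$.

By Lemma~\ref{l:examples}, the excess risk of $g$ is $\sum_s(\max_aW(s,a)-W(s,g))$. Since $\lambda^2\le u'\le1$,
\[
G=\alpha\sum_su'(s)\big(W(s,g)-W(s,\pi)\big)\ge\alpha(\lambda^2\Gamma-\lambda^4).
\]
Our choice of $\alpha$ makes $4\alpha^2L^4\lambda^{-6}=\alpha\lambda^4$. The lower bound in Lemma~\ref{l:diff} now gives
\[
p^*-p(\pi')\le(1-\alpha\lambda^2)\big(p^*-p(\pi)\big)+2\alpha\lambda^4 .
\]
After $j$ rounds the gap is at most $e^{-\alpha\lambda^2j}+2\lambda^2$, which is at most $3\lambda^2$ at the end. So $J(\hat\pi)$ is within $3H\lambda\le3H^2\sqrt C\delta$ of its supremum. Apply Corollary~\ref{c:plan}.
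\end{proof}

The classification problems use only simulated data. The hypothesis on their excess risk is an assumption about the policy representation, which must be able to approximate the greedy action. Corollary~\ref{c:plan} does not need it.

\section{Related Work}
\label{s:related}

We group earlier methods by the object that they regularize.

\subsection{Regularizing Value Functions}

Pessimistic value iteration subtracts an uncertainty penalty in each backup \citep{jin21,rashidinejad21}. It competes with covered policies, but it needs pointwise error bounds, which a test error does not supply. \citet{rashidinejad21} also show that a dependence of order $\sqrt{C/n}$ on concentrability and sample size is unavoidable in general. \citet{xie21} replace pointwise penalties by a search for the most pessimistic value function that is consistent with the data.

\subsection{Regularizing Models}

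\citet{yu20} and \citet{kidambi20} penalize or terminate rollouts using estimates of model uncertainty. \citet{rathnam23} interpret a reduced discount factor as shrinkage of the transition model and choose the shrinkage separately for each pair. \citet{bhamidipaty26} show that imperfect models reverse the ranking of some policies under broad conditions.

The closest statistical guarantee is that of \citet{uehara22}. For a finite class $\mathcal M$ containing the truth and concentrability $C$, they obtain loss of order $H^2\sqrt{C\log(|\mathcal M|/\xi)/n}$ by maximizing the worst value over a confidence set of models. \citet{wang25} sharpen the horizon dependence of that approach. Corollaries~\ref{c:plan} and~\ref{c:mle} attain the former rate from one fitted model. Theorem~\ref{th:main} needs no model class at all.

Backward models have been reported to tolerate errors better than forward ones \citep{vanhasselt19}, and \citet{wang21} use reverse rollouts to generate conservative offline data. The idea that reversal helps is theirs. We know of no earlier proof that it gives a guarantee against all covered policies, or that forward sampling cannot.

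\subsection{Regularizing Policies}

\citet{jiang15} and \citet{arumugam18} control overfitting through the number of policies searched. Later work penalizes divergence from the data, using known action ratios in one-step problems \citep{huang25} or learned occupancy ratios in MDPs \citep{zhan22}.

The linear backward equation for $d^\pi/\mu$ is familiar in off-policy evaluation \citep{hallak17}. Equations~\eqref{e:f} and~\eqref{e:u} are a smooth relative of the recursively clipped occupancies of \citet{huang23}, which \citet{huang24} optimize by policy gradient. Those methods fit ratios by regression for each policy, and they assume classes that contain the regression targets. A trial evaluates its nonlinear recursion without bias, using one model that does not depend on the policy.

Several of our tools are classical. Splitting in proportion to an importance weight goes back to \citet{kahn51}, and \citet{mckean75} used branching to represent a nonlinear equation. \citet{borgs14} estimate influence in networks by reverse search. The mixture update in Theorem~\ref{th:search} is that of conservative policy iteration \citep{kakade02}. The recording wing in Theorem~\ref{th:forward}(b) is the encryption scheme of \citet{gm84}.

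\section{Conclusion}
\label{s:conclusion}

Small average error in a forward simulator does not let a planner with limited access avoid overfitting, however the planner is regularized. Small average error in a backward model does. It yields an objective whose overestimation is bounded uniformly over policies and whose maximizer competes with the covered ones.

The results have limits. The behavior policy must be known and stationary. An accurate backward model is a real assumption: it is no harder to learn statistically in the sense of Corollary~\ref{c:mle}, but Theorem~\ref{th:forward}(b) implies that it can be harder computationally. We do not claim that the dependence on $H$ is optimal, and the round count in Theorem~\ref{th:search} is a high-degree polynomial that we have not tried to reduce. We have run no experiments. A natural first test is to repeat the Lunar Lander study of \citet{arumugam18} with backward trials and see whether wide policy networks still degrade.

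\end{document}
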